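**APPROXIMATE FIRST-ORDER CONDITIONS: CRITERIA FOR MAXIMALITY**

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The multifunction expressing the ε-first-order conditions of a linearly constrained convex program is monotone up to an additive error of 2ε. We determine when it is maximal with that property, for a fixed ε > 0 and a closed proper convex objective in finite dimensions. If the objective has rank at least two, this happens exactly when it is a quadratic function restricted to an affine set. In rank one there are other examples, both piecewise linear and analytic. We answer the same question for the Burachik–Iusem–Svaiter enlargement with the same error. It is maximal exactly when the objective, reduced to full rank, satisfies a two-point inequality that for nondegenerate $C^3$ functions with open domain is equivalent to self-concordance with parameter ε/2.

Keywords: Epsilon-subdifferential, epsilon-monotone operator, maximality, enlargement, self-concordance, Bregman distance.

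AMS(MOS) Subject classification: 47H05, 90C25, 52A41.

## 1. Introduction.

Consider the problem

$$\text{minimize } f(x):=\sum_{i=1}^n f_i(x_i)\quad\text{subject to } Ax:=\sum_{i=1}^n A_ix_i=a, \tag{1.1}$$

in which the $f_i$ are closed proper convex functions on Euclidean spaces and the $A_i$ are linear. Robinson [11] analyzed bundle-based decomposition for (1.1) by means of the multifunction

$$G_\epsilon(x,p^*):=\big(\partial_\epsilon f(x)-A^*p^*\big)\times\{Ax-a\},$$

whose zeros solve the ε-first-order conditions of [13]. His convergence proof rests on the fact that any two points $(\xi_1,\xi_1^*)$ and $(\xi_2,\xi_2^*)$ of its graph satisfy

$$\langle \xi_1-\xi_2,\xi_1^*-\xi_2^*\rangle\ge-2\epsilon. \tag{1.2}$$

Following Veselý [15], we call a multifunction satisfying (1.2) *2ε-monotone*. We call it *maximal* if no point can be added to its graph without violating (1.2). The operator $G_0$ is always maximal. We ask when $G_\epsilon$ is maximal for a given $\epsilon>0$.

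The question also applies to a second relaxation of $G_0$. The *η-enlargement* $T^\eta$ of a maximal monotone operator $T$ [3] consists of the pairs $(\xi,\xi^*)$ with $\langle\xi-\zeta,\xi^*-\zeta^*\rangle\ge-\eta$ whenever $\zeta^*\in T(\zeta)$. It is $4\eta$-monotone, so $G_0^{\epsilon/2}$ also satisfies (1.2).

The two relaxations agree for quadratic objectives, but the answers for them are very different. Apart from essentially one-dimensional exceptions, $G_\epsilon$ is maximal only in the quadratic case. Maximality of $G_0^{\epsilon/2}$ amounts to the self-concordance of Nesterov and Nemirovskii [10], in a form that needs no third derivative. Neither characterization assumes any smoothness in advance.

The closest earlier result known to us is Svaiter's theorem [14] that the whole family $\{\partial_\epsilon f\}_{\epsilon\ge0}$ is maximal among additive enlargements; see also [7]. There a point is tested against all tolerances at once, and the conclusion holds for every $f$. We know of no earlier characterization at a fixed tolerance. Our first result also strengthens the fact that a symmetric Bregman distance comes from a quadratic function (see [1]): in dimension two or more, symmetry at one level suffices.

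In Section 2 we translate maximality of $\partial_\epsilon f$ into a polarity relation. In Section 3 we solve that relation in rank two or more, and give a criterion and examples in rank one. Section 4 treats the enlargement, and Section 5 applies the results to (1.1).

## 2. Maximality and polarity.

Let $f$ be closed proper convex, and fix $\epsilon>0$. We identify multifunctions with their graphs and define

$$\gamma(x,x^*):=f(x)+f^*(x^*)-\langle x,x^*\rangle\ge0.$$

Then $\partial_\epsilon f=\{\gamma\le\epsilon\}$ and $\Gamma:=\partial f=\{\gamma=0\}$. For $x,y\in\operatorname{dom}f$ and $x^*,y^*\in\operatorname{dom}f^*$,

$$\langle x-y,x^*-y^*\rangle=\gamma(x,y^*)+\gamma(y,x^*)-\gamma(x,x^*)-\gamma(y,y^*). \tag{2.1}$$

We first remove the inessential variables. The *rank* $k$ of $f$ is the dimension of its domain minus that of its lineality space [12, §8]. After an affine change of variables and subtraction of an affine function, $f(x^1,x^2,x^3)$ equals $f_0(x^1)$ if $x^3=0$ and $+\infty$ otherwise. Here $x^1\in\mathbb R^k$, and both $\operatorname{dom}f_0$ and $\operatorname{dom}f_0^*$ have interior points [12, Cor. 13.4.2]. We call $f_0$ the *reduced form* of $f$.

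These operations preserve the products in (1.2). In the new coordinates $\partial_\epsilon f$ is the product of $\partial_\epsilon f_0$ with the subspace on which $x^{2*}=0$ and $x^3=0$. Since $x^2$ and $x^{3*}$ are free, any point that can be added must also satisfy these two equations. Hence $\partial_\epsilon f$ is maximal if and only if $\partial_\epsilon f_0$ is maximal. The same argument applies to $\Gamma^\eta$, and both are maximal when $k=0$.

*Until Section 5 we assume that $f$ is reduced and defined on $\mathbb R^k$, with $k\ge1$.* Write $\Omega$ and $\Omega^*$ for the interiors of $\operatorname{dom}f$ and $\operatorname{dom}f^*$. The function $\gamma$ is lower semicontinuous, and it is continuous on $\Omega\times\Omega^*$. Each level set of $\gamma(\cdot,y^*)$ is bounded, uniformly for $y^*$ in a compact subset of $\Omega^*$. Our hypotheses are symmetric in $f$ and $f^*$.

PROPOSITION 2.1. *Suppose that $\partial_\epsilon f$ is maximal. Then:*

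(i) *If $x\in\Omega$, $y^*\in\Omega^*$ and $\gamma(x,y^*)=\epsilon$, there are $x^*\in\partial f(x)$ and $y\in\partial f^*(y^*)$ with $\gamma(y,x^*)=\epsilon$.*

(ii) *$\operatorname{dom}f=\Omega$ and $\operatorname{dom}f^*=\Omega^*$.*

PROOF: (i) Take $z^*\in\partial f(x)$ and put $y_t^*=y^*+t(y^*-z^*)$. For small $t>0$ this point lies in $\Omega^*$, and $\gamma(x,y_t^*)>\epsilon$ by convexity. Maximality gives $(y_t,x_t^*)\in\partial_\epsilon f$ with $\langle x-y_t,y_t^*-x_t^*\rangle<-2\epsilon$. By (2.1),

$$\gamma(x,x_t^*)+\gamma(y_t,y_t^*)<\gamma(x,y_t^*)-\epsilon\longrightarrow0.$$

Thus $(y_t,x_t^*)$ has a cluster point $(y,x^*)\in\partial_\epsilon f$ as $t\downarrow0$, and $\gamma(x,x^*)=\gamma(y,y^*)=0$. Using (2.1) again,

$$-\epsilon-\gamma(y,x^*)=\langle x-y,y^*-x^*\rangle\le-2\epsilon,$$

so $\gamma(y,x^*)=\epsilon$.

(ii) Suppose that $\operatorname{dom}f$ meets a supporting hyperplane $\Pi=\{\langle\nu,\cdot\rangle=\rho\}$, with $\langle\nu,\cdot\rangle\le\rho$ on $\operatorname{dom}f$. Then $\Omega^*+j\nu\subset\Omega^*$ for $j\ge0$. For almost every $y_0^*\in\Omega^*$, the function $f^*$ is differentiable at all the points $y_0^*+j\nu$, $j=1,2,\dots$. Subtracting a linear function from $f$, we may take $y_0^*=0$. Then $f$ has compact level sets, and it has a finite minimum $m$ on $\Pi$.

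The point $y_j=\nabla f^*(j\nu)$ minimizes $f-j\langle\nu,\cdot\rangle$, so

$$f(y_j)+j(\rho-\langle\nu,y_j\rangle)\le m.$$

Hence $f(y_j)\le m$, and after passing to a subsequence $y_j\to\bar y\in\Pi$. Fix $x_0\in\Omega$. For $x=y_j+t(x_0-y_j)$ we have

$$\gamma(x,j\nu)=f(x)-f(y_j)+jt\langle\nu,y_j-x_0\rangle.$$

This is continuous in $t\in[0,1]$, vanishes at $t=0$, and tends to $+\infty$ with $j$ for each fixed $t>0$. It therefore equals $\epsilon$ at values $t_j\to0$, which give points $x_j\in\Omega$ converging to $\bar y$. By (i) there is $x_j^*\in\partial f(x_j)$ with

$$\epsilon=f(y_j)-f(x_j)+\frac{t_j}{1-t_j}\langle x_j^*,x_0-x_j\rangle\le m-f(x_j)+\frac{t_j}{1-t_j}\big(f(x_0)-\min f\big).$$

This is impossible, because $\liminf f(x_j)\ge f(\bar y)\ge m$. The assertion for $f^*$ follows by symmetry. ■

For $c=(x,x^*)\in\Gamma$ define

$$K(c):=\{v\mid\gamma(x+v,x^*)\le\epsilon\},\qquad K^*(c):=\{v^*\mid\gamma(x,x^*+v^*)\le\epsilon\}.$$

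For $v\in K(c)$ and $v^*\in K^*(c)$, (2.1) gives

$$\langle v,v^*\rangle=\gamma(x+v,x^*)+\gamma(x,x^*+v^*)-\gamma(x+v,x^*+v^*)\le2\epsilon. \tag{2.2}$$

Thus $K^*(c)\subset2\epsilon K(c)^\circ$, where $\circ$ denotes the polar set. We call $(v,v^*)$ a *contact pair* if equality holds in (2.2). This means that the first two values of $\gamma$ equal $\epsilon$ and that $c+(v,v^*)\in\Gamma$.

Suppose now that both domains are open. Then $K(c)$ and $K^*(c)$ are compact convex neighborhoods of $0$, whose boundaries are described by $\gamma=\epsilon$. Moreover, *their gauges are locally Lipschitzian in $c$*. To see this, put $g_c(v)=f(x+v)-f(x)-\langle x^*,v\rangle$. For $c$ and $c'$ near a given $c_0$, we have $|g_c-g_{c'}|\le\Lambda\|c-c'\|$ on the compact set $\{g_{c_0}\le2\epsilon\}$, for some $\Lambda$. In particular $g_c>\epsilon$ on the boundary of that set, so the set contains $K(c)$. Convexity then gives $K(c)\subset(1+\Lambda\|c-c'\|/\epsilon)K(c')$. The argument for $K^*$ is the same.

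THEOREM 2.2. *If $\partial_\epsilon f$ is maximal, then*

$$K^*(c)=2\epsilon K(c)^\circ\quad\text{for each }c\in\Gamma, \tag{2.3}$$

*and for all $(x,x^*)$ and $(y,y^*)$ in $\Gamma$,*

$$\big(\gamma(x,y^*)-\epsilon\big)\big(\gamma(y,x^*)-\epsilon\big)\ge0. \tag{2.4}$$

*Conversely, if $f$ is finite everywhere and (2.3) holds, then $\partial_\epsilon f$ is maximal.*

PROOF: Assume maximality. If $f$ is differentiable at $x$, Proposition 2.1 shows that each boundary point of $K^*(c)$ belongs to a contact pair. This gives (2.3) at $c$. By continuity, (2.3) also holds when $x^*$ is a limit of gradients at points converging to $x$. The closed convex hull of these limits is $\partial f(x)$ [12, Th. 25.6]. It therefore suffices to show that, for fixed $x$, the $x^*\in\partial f(x)$ satisfying (2.3) form a convex set.

For $v\ne0$ let

$$\sigma=\max\{\langle y^*,v\rangle\mid y^*\in\partial_\epsilon f(x)\},\qquad t=\frac{2\epsilon}{\sigma-\langle x^*,v\rangle}.$$

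The points $tv$ form the boundary of $2\epsilon K^*(c)^\circ$. Hence (2.3) says that $tv\in K(c)$ for every $v$, or equivalently that

$$f(x+tv)-f(x)+\epsilon\le t\sigma.$$

The positive solutions $t$ of this inequality form an interval that does not depend on $x^*$. Since $1/t$ is affine in $x^*$, the required convexity follows.

If (2.4) fails, we may suppose that $\gamma(x,y^*)<\epsilon<\gamma(y,x^*)$. Then $v=\lambda(y-x)$ lies on the boundary of $K(c)$ for some $\lambda\in(0,1)$, and by (2.3) it belongs to a contact pair $(v,v^*)$. Monotonicity, applied to $c+(v,v^*)$ and $(y,y^*)$, gives $\langle v,y^*-x^*\rangle\ge2\epsilon$. This contradicts (2.2), since $y^*-x^*$ is interior to $K^*(c)$.

For the converse, let $(x,y^*)\notin\partial_\epsilon f$ and choose $x^*\in\partial f(x)$. By (2.3), some $v\in K(c)$ satisfies $\langle v,y^*-x^*\rangle>2\epsilon$. The point $(x+v,x^*)$ of $\partial_\epsilon f$ then prevents $(x,y^*)$ from being added. ■

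## 3. Rigidity of the ε-subdifferential.

We parametrize $\Gamma$ by

$$x(u):=(I+\partial f)^{-1}(u),\qquad x^*(u):=u-x(u),\qquad u\in\mathbb R^k.$$

Both maps are Lipschitzian gradients of convex functions [9]. At almost every $u$ they have symmetric positive semidefinite derivatives $P$ and $I-P$. At such a point the subgradient inequalities show that $f(x(u))$ and $f^*(x^*(u))$ have gradients $Px^*$ and $(I-P)x$. Also, if a path $y(t)$ and the function $f(y(t))$ are both differentiable at a point, then the derivative of the latter is $\langle y^*,y'\rangle$ for every $y^*\in\partial f(y)$.

We need one fact about quasiregular mappings [8, Th. 8.2]. Let $F$ be a nonconstant Lipschitzian map from an open ball of $\mathbb R^k$ into $\mathbb R^k$, where $k\ge2$. If $\|DF\|^k\le C\det DF$ almost everywhere for some constant $C>0$, then $\det DF>0$ almost everywhere.

THEOREM 3.1. *Let $f$ be reduced, of rank $k\ge2$, and let $\epsilon>0$. Then $\partial_\epsilon f$ is maximal $2\epsilon$-monotone if and only if $f$ is a positive definite quadratic function on $\mathbb R^k$.*

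PROOF: For a quadratic function with Hessian $Q$, the sets $K$ and $K^*$ are $\{\langle Qv,v\rangle\le2\epsilon\}$ and $\{\langle Q^{-1}v^*,v^*\rangle\le2\epsilon\}$. They satisfy (2.3), so $\partial_\epsilon f$ is maximal.

Now assume maximality. Fix $u$ at which the symmetric derivative $P$ exists, and let $(v,v^*)$ be a contact pair at $c=(x(u),x^*(u))$. Put $(y,y^*)=c+(v,v^*)$. The functions $\gamma(x(\cdot),y^*)-\epsilon$ and $\gamma(y,x^*(\cdot))-\epsilon$ vanish at $u$, with gradients $-Pv^*$ and $-(I-P)v$. By (2.4) they never have opposite signs, so these gradients are linearly dependent.

Let $p$ be the gauge of $K(c)$. At a boundary point $v$ where $p$ is differentiable, (2.3) shows that $(v,2\epsilon\nabla p(v))$ is a contact pair. By homogeneity,

$$P\nabla p(v)\text{ and }(I-P)v\text{ are linearly dependent for almost every }v. \tag{3.1}$$

Suppose that $Pe=0$ for some $e\ne0$. Taking inner products with $e$ in (3.1) gives $P\nabla p=0$ almost everywhere. Then $p$ vanishes on the range of $P$, and therefore $P=0$. By symmetry, $I-P$ is singular only if $P=I$.

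If $P$ is neither $0$ nor $I$, then $H=P^{-1}(I-P)$ is positive definite, and $\nabla p(v)$ is a multiple of $Hv$ almost everywhere. Euler's identity gives

$$\nabla\log p(v)=Hv/\langle Hv,v\rangle.$$

As $\mathbb R^k\setminus\{0\}$ is connected, $p(v)^2$ is a constant multiple of $\langle Hv,v\rangle$. Thus $K(c)$ is an ellipsoid centered at $0$.

We next exclude the cases $P=0$ and $P=I$. Since $K(c)$ varies continuously, the condition number of $H$ is bounded when $u$ is bounded. The condition numbers of $P=(I+H)^{-1}$ and $I-P=H(I+H)^{-1}$ do not exceed that of $H$. Hence $x(\cdot)$ and $x^*(\cdot)$ satisfy the quasiregularity inequality on each ball, the inequality being trivial where $P$ is $0$ or $I$. Their ranges are $\Omega$ and $\Omega^*$, so they are nonconstant on large balls. It follows that $P$ and $I-P$ are nonsingular almost everywhere. By continuity, for *every* $u$ we have

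$$K(c)=\{v\mid\langle Q(u)v,v\rangle\le2\epsilon\},$$

with $Q(u)$ symmetric, positive definite and locally Lipschitzian in $u$. The contact pairs are the $(v,Qv)$ with $v$ on the boundary.

Finally, let $x(\cdot)$ and $Q(\cdot)$ be differentiable at $u$. Fix a boundary point $v$ and a direction $h$, and put $s(t)=(2\epsilon/\langle Q(u+th)v,v\rangle)^{1/2}$. Then

$$\gamma\big(x(u+th)+s(t)v,\;x^*(u+th)\big)=\epsilon.$$

The term involving $f$ is differentiable at $t=0$, because all the other terms are. Differentiation gives

$$2\epsilon s'(0)=\langle v,(I-P)h-QPh\rangle.$$

Replacing $v$ by $-v$ preserves the left side and changes the sign of the right, so both sides vanish. Consequently $Q(u)$ is constant, and so is $x^*(u)-Qx(u)$. Thus $\Gamma$ is contained in the graph of an affine map with linear part $Q$. By maximal monotonicity it equals that graph. ■

COROLLARY 3.2. *Let $f:\mathbb R^k\to\mathbb R$ be differentiable and strictly convex, with $k\ge2$, and put $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Suppose that for one $\epsilon>0$, $D_f(y,x)=\epsilon$ implies $D_f(x,y)=\epsilon$. Then $f$ is quadratic.*

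PROOF: The function $f$ is reduced, and each $K(c)$ is compact. A boundary point $v^*$ of $2\epsilon K(c)^\circ$ is normal to $K(c)$ at some $v$ with $\langle v,v^*\rangle=2\epsilon$. Put $y=x+v$. The normal ray at $v$ is generated by $\nabla f(y)-\nabla f(x)$, whose inner product with $v$ is $D_f(y,x)+D_f(x,y)=2\epsilon$. So $v^*$ equals this vector and lies in $K^*(c)$. Hence (2.3) holds, and Theorems 2.2 and 3.1 apply. ■

In rank one, maximality becomes a statement about the trapezoidal rule.

THEOREM 3.3. *Let $f$ be reduced and of rank one, and let $\epsilon>0$. Then $\partial_\epsilon f$ is maximal if and only if $f$ and $f^*$ are finite on $\mathbb R$ and*

$$f(y)-f(x)=\tfrac12(x^*+y^*)(y-x) \tag{3.2}$$

*for all $(x,x^*),(y,y^*)\in\Gamma$ with $(y-x)(y^*-x^*)=2\epsilon$.*

PROOF: For such a pair, $\gamma(x,y^*)+\gamma(y,x^*)=2\epsilon$, and (3.2) says that both terms equal $\epsilon$. If $f$ and $f^*$ are finite, each point of $\Gamma$ belongs to such a pair on either side. Then (3.2) gives (2.3), and hence maximality.

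Conversely, maximality implies (3.2) by (2.4). To prove finiteness, let $(y,y^*)=(x,x^*)+(v,v^*)$, where $(v,v^*)$ is the contact pair with $v>0$. These quantities are locally Lipschitzian in $u$. The area between the graph of $f$ and its secant is

$$J=\tfrac12(y-x)\big(f(x)+f(y)\big)-\int_x^yf,$$

and almost everywhere

$$J'=\tfrac12\gamma(x,y^*)\,y'-\tfrac12\gamma(y,x^*)\,x'=\tfrac12\epsilon v'.$$

So $\epsilon v/2-J$ is constant. The triangle formed by the secant and the supporting lines of slopes $x^*$ and $y^*$ has area $\epsilon v/4$, whence $0\le J\le\epsilon v/4$. Therefore $v$ and $v^*=2\epsilon/v$ stay between positive constants. Taking successive contact steps in both directions, we obtain $\Omega=\Omega^*=\mathbb R$. ■

We do not enumerate the solutions of (3.2), but two examples show that Theorem 3.1 fails in rank one, even for analytic functions. In checking them, note that each point of $\Gamma$ has just one later point for which $(y-x)(y^*-x^*)=2\epsilon$.

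First, let $f$ be the piecewise linear interpolant of $x^2/2$ at the integers. *Then $\partial_\epsilon f$ is maximal exactly when $\epsilon$ is one of the triangular numbers $1,3,6,10,\dots$.* For integers $i$ and $l$ we have $\gamma(i,l+\frac12)=\frac12(i-l)(i-l-1)$. Let $y>1$ solve $\gamma(y,\frac12)=\epsilon$. Under (2.3), $\frac12+2\epsilon/(y-x)\in\partial f(y)$ for all $x\in[0,1]$. So $y$ is an integer and $\epsilon$ is triangular.

Conversely, let $\epsilon=j(j+1)/2$. Up to translation by integer multiples of $(1,1)$, the pairs to be checked are

$$\big(x,\tfrac12\big),\ \Big(j+1,\ \tfrac12+\frac{2\epsilon}{j+1-x}\Big)\qquad\text{and}\qquad(0,x^*),\ \Big(\frac{2\epsilon}{j+\frac12-x^*},\ j+\tfrac12\Big),$$

with $0\le x\le1$ and $|x^*|\le\frac12$. They satisfy (3.2) because $\gamma(j+1,\frac12)=\gamma(0,j+\frac12)=\epsilon$.

For the second example, observe that (3.2) asks chords of a fixed Lorentzian length to cut off zero signed area from $\Gamma$. This resembles the planar floating body problem, and we adapt the use of elastic curves in [16, 2]. Let $\phi(\sigma)$ be a nonconstant even solution of $\phi''=-\sinh\phi$; it is periodic and analytic. Put

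$$h=-\phi',\qquad t=\int_0^\sigma\cosh\phi,\qquad x=t+h,\qquad x^*=t-h.$$

The curve $(x,x^*)$ is the graph of $f'$ for an analytic, nonquadratic $f$ with $f''=e^{-2\phi}$. Both $f$ and $f^*$ are finite.

By Rolle's theorem, $h/t$ has arbitrarily large critical points $s$. At each of them

$$(t(s),h(s))=\ell\,(\cosh\phi(s),\sinh\phi(s))$$

with $\ell>0$, and $\ell\to\infty$ as $s\to\infty$. *We claim that $\partial_\epsilon f$ is maximal for $\epsilon=2\ell^2$.* Solve

$$\theta'=-\ell^{-1}\sinh\alpha,\qquad\alpha'=\ell\sinh\theta,\qquad\theta(0)=\phi(s),\quad\alpha(0)=0.$$

Both $\theta+\alpha$ and $\theta-\alpha$ satisfy the equation for $\phi$. Comparing initial values and derivatives, we find that $(\theta\pm\alpha)(\sigma)=\phi(\sigma\mp s)$.

Let $\Delta$ denote the increment from $\sigma-s$ to $\sigma+s$. Then $\Delta h=2\alpha'=2\ell\sinh\theta$. Also $\Delta t=2\ell\cosh\theta$, since the two sides agree at $0$ and both have derivative $-2\sinh\theta\sinh\alpha$. Hence $\Delta x\,\Delta x^*=4\ell^2=2\epsilon$. Finally,

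$$\int_{\sigma-s}^{\sigma+s}h\,t'=-\Delta\sinh\phi=2\cosh\theta\sinh\alpha=\tfrac12\big(h(\sigma-s)+h(\sigma+s)\big)\Delta t.$$

The signed area between arc and chord is thus zero in the coordinates $(t,h)$, and so also in the coordinates $(x,x^*)$. This is (3.2).

## 4. The enlargement and self-concordance.

When $\nabla^2f(x)$ is positive definite, write $\|v\|_x=\langle\nabla^2f(x)v,v\rangle^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. For $\eta>0$, we say that $f$ satisfies $(S_\eta)$ if its domain is open, it is twice differentiable there with positive definite Hessian, and

$$\sqrt\eta\,\big\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\big\|_x^*\le\langle\nabla f(y)-\nabla f(x),y-x\rangle \tag{4.1}$$

for all $x,y\in\operatorname{dom}f$. We shall show that this condition characterizes maximality of $\Gamma^\eta$. Replacing $f$ by $f/\eta$, we take $\eta=1$ in the proofs.

For $z=(x,x^*)$ and $w=(y,y^*)$ define

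$$[z,w]:=\tfrac12\big(\langle x,y^*\rangle+\langle y,x^*\rangle\big),\qquad q(z):=[z,z],\qquad d(z):=\sup_{c\in\Gamma}-q(z-c).$$

The form $q$ has signature $(k,k)$. Put $S:=\Gamma^1=\{d\le1\}$ and $\mathcal O:=\Omega\times\Omega^*$.

The function $d+q$ is the Fitzpatrick function [5], which is closed and convex. We have $0\le d\le\gamma$, and $d$ vanishes exactly on $\Gamma$. In particular $d$ is finite and continuous on $\mathcal O$. It equals $+\infty$ outside $\operatorname{cl}\mathcal O$. Indeed, if $x\notin\operatorname{cl}\Omega$, take $c=(x_\lambda,(x-x_\lambda)/\lambda)$ with $x_\lambda=(I+\lambda\partial f)^{-1}(x)$ and let $\lambda\downarrow0$; the other case is symmetric.

Convexity of $d+q$ gives

$$0\le4d\big(\tfrac12(z+w)\big)\le2d(z)+2d(w)+q(z-w). \tag{4.2}$$

So $S$ is 4-monotone, and any $z,w\in S$ with $q(z-w)=-4$ have their midpoint in $\Gamma$. Applying (4.2) at all points of a small ball about $z$, we also obtain

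$$q(w-z)\ge r\|w-z\|-M\qquad(w\in S). \tag{4.3}$$

The constants $r>0$ and $M$ are uniform for $z$ in a compact subset of $\mathcal O$.

Call $(c,e)$ a *diameter* if $c\in\Gamma$, $q(e)=-1$ and $c\pm e\in S$. Given the first two conditions, the third is equivalent to

$$2\,\big|[b-c,e]\big|\le q(b-c)\quad\text{for all }b\in\Gamma. \tag{4.4}$$

It follows that $d(c+se)=s^2$ for $|s|\le1$. The next proposition is an indefinite analogue of the theorem that diametrically complete Euclidean sets have constant width (see [4]).

PROPOSITION 4.1. *If $S$ is maximal 4-monotone, then each $z\in S\cap\mathcal O$ has the form $c+se$, where $(c,e)$ is a diameter and $0\le s\le1$.*

PROOF: By (4.3), $q(\cdot-z)$ attains its minimum over $S$ at some $w$. The minimum is negative, because either $d(z)>0$ or $z$ is interior to $S$. Write it as $-R^2$, with $0<R\le2$. Put $e=(z-w)/R$ and $\beta(u)=-[u,e]$. For $u\in S-w$ we then have

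$$E(u):=q(u)+4\ge0,\qquad q(u)+2R\beta(u)\ge0. \tag{4.5}$$

We shall prove that $q(u)+4\beta(u)\ge0$ on $S-w$. This says that $w+2e$ can be added to $S$, so it belongs to $S$. Then $(w+e,\pm e)$ are diameters, and $z=(w+e)+(R-1)e$ has the required form.

We first find a vector $e_0$ with $\beta(e_0)\le1$ such that, for each $\theta>0$, there is a $C$ with

$$-[u,e_0]\ge2-\theta-CE(u)\qquad(u\in S-w). \tag{4.6}$$

If $e$ itself will not serve, there are $\theta>0$ and $u_j\in S-w$ with $\beta(u_j)<2-\theta-jE(u_j)$. By (4.5), $\beta(u_j)\ge-E(u_j)/(2R)$, so $E(u_j)\to0$. The numbers

$$q(w+u_j-z)=q(u_j)+2R\beta(u_j)-R^2$$

are bounded above, so by (4.3) the $u_j$ have a cluster point $2e_0$. It satisfies $q(e_0)=-1$ and $\beta(e_0)\le1$, and $w+e_0\in\Gamma$ by (4.2). Thus $q(u-e_0)\ge-1$ on $S-w$. This reads $-[u,e_0]\ge2-E(u)/2$, which gives (4.6).

Now suppose that $q(u_0)+4\beta(u_0)<0$ for some $u_0\in S-w$. By (4.5), $\beta(u_0)<0<q(u_0)$. Choose $\lambda$ with $q(u_0)/4<\lambda<-\beta(u_0)$, and put $y=u_0+\lambda e_0$. Then $\beta(y)<0$.

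For $u\in S-w$, 4-monotonicity gives $-2[u,u_0]\ge-E(u)-q(u_0)$. Together with (4.6) this yields, for $t>0$,

$$q(u-ty)+4\ge(1-t-2t\lambda C)E(u)+t\big(2\lambda(2-\theta)-q(u_0)\big)+t^2q(y).$$

Fix $\theta$ so that $2\lambda(2-\theta)>q(u_0)$. For small $t$ the right side is non-negative for all $u$, so maximality gives $ty\in S-w$. But $q(ty)+2R\beta(ty)<0$ for small $t$, contrary to (4.5). ■

THEOREM 4.2. *Let $f$ be reduced, of rank $k\ge1$, and let $\eta>0$. Then $(\partial f)^\eta$ is maximal $4\eta$-monotone if and only if $f$ satisfies $(S_\eta)$.*

PROOF (only if): Let $c=(x,x^*)\in\Gamma\cap\mathcal O$. Let $V$ be the span of the vectors $e$ for which $(c,e)$ is a diameter, and let $V^\perp$ be its orthogonal space with respect to $[\cdot,\cdot]$.

Take any $\nu\in\mathbb R^{2k}$. For small $t>0$, Proposition 4.1 gives $c+t\nu=c_t+s_te_t$. The $e_t$ are bounded, as we see from (4.3) with $w=c_t-e_t$ and $z=c+t\nu$. Applying (4.4) to $(c_t,e_t)$ with $b=c$, we get

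$$2s_t\le2t\big|[\nu,e_t]\big|+q(s_te_t-t\nu)\le O(t).$$

Along a sequence $t\downarrow0$ we therefore have $s_t/t\to s$, $e_t\to e$ and $(c_t-c)/t\to\tau$. Here $(c,e)$ is a diameter and $\nu=\tau+se$. Monotonicity gives $q(\tau)\ge0$, and (4.4) with $b=c_t$ gives $\tau\in V^\perp$.

Thus $V+V^\perp=\mathbb R^{2k}$. The dimensions add to $2k$, so the sum is direct and $q$ is nondegenerate on each summand. Uniqueness of the decomposition shows that $q$ is positive definite on $V^\perp$ and negative definite on $V$. It also shows that every $e\in V$ with $q(e)=-1$ gives a diameter.

By the signature, both subspaces have dimension $k$. So there is a matrix $H$, with positive definite symmetric part, such that

$$V^\perp=\{(h,Hh)\mid h\in\mathbb R^k\},\qquad V=\{(v,-H^{\mathsf T}v)\mid v\in\mathbb R^k\}.$$

With $|v|^2:=\langle Hv,v\rangle$, (4.4) becomes

$$\big|\langle v,\,y^*-x^*-H(y-x)\rangle\big|\le|v|\,\langle y-x,y^*-x^*\rangle\qquad\big((y,y^*)\in\Gamma\big). \tag{4.7}$$

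Also $x+v\in\Omega$ whenever $|v|<1$, because $S\subset\operatorname{cl}\mathcal O$.

We next show that $\Gamma\subset\mathcal O$. Suppose that $b=(y,y^*)\in\Gamma$ satisfies $q(b-c)<\frac12$, and write $b-c=(h,Hh)+(v,-H^{\mathsf T}v)$. By (4.4), $|v|<\frac14$. Then $|h|^2=q(b-c)+|v|^2<\frac9{16}$, so $|y-x|<1$ and $y\in\Omega$. By symmetry $y^*\in\Omega^*$. Hence $\Gamma\cap\mathcal O$ is closed as well as open in the connected set $\Gamma$.

It is also nonempty. For $x\in\Omega$, a slight move from a point of $\partial f(x)$ toward a point of $\Omega^*$ produces $z\in\mathcal O$ with $\gamma(z)<1$. Write $z=c+se$ as in Proposition 4.1. Then $c$ lies on the half-open segment from $z\in\mathcal O$ toward $c-e\in\operatorname{cl}\mathcal O$, so $c\in\mathcal O$.

Therefore (4.7) holds at every $c\in\Gamma$. Taking $y=x$ shows that $\partial f$ is single-valued, so $f$ is $C^1$ on $\Omega$. Letting $y\to x$, we find first that $y^*-x^*=O(\|y-x\|)$, and then that $y^*-x^*=H(y-x)+O(\|y-x\|^2)$. Thus $H=\nabla^2f(x)$, and (4.7) is (4.1).

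Finally, let $y$ be a boundary point of $\Omega$, let $x\in\Omega$, and put $x_t=x+t(y-x)$. We must have $\|y-x_t\|_{x_t}\ge1$, so the second derivative of $f(x_t)$ is at least $(1-t)^{-2}$. Hence $f(y)=+\infty$, and the domain is open.

(if): By (4.1) and (4.4), $(c,e)$ is a diameter whenever $c=(x,\nabla f(x))$ and $e=(v,-\nabla^2f(x)v)$ with $\|v\|_x=1$. Define $D(z)=\sup_{w\in S}-q(z-w)$.

For $z\in\mathcal O$, (4.3) shows that $q(\cdot-z)$ attains its minimum on $\Gamma$ at some $c$. The first-order condition gives $z=c+se$ for one of the diameters just described, with $s=\sqrt{d(z)}$. Taking $w=c-e$, we obtain

$$D(z)\ge\big(1+\sqrt{d(z)}\,\big)^2\qquad(z\in\mathcal O).$$

Now suppose that $z$ can be added to $S$, so that $d(z)\le D(z)\le4$. Then $z\in\operatorname{cl}\mathcal O$. Fix $z_0\in\mathcal O$ and put $z_t=(1-t)z+tz_0\in\mathcal O$. The function $D+q$ is convex, and it is finite at $z_0$ by (4.3). So $\limsup_{t\downarrow0}D(z_t)\le4$, and consequently $\limsup_{t\downarrow0} d(z_t)\le1$. Lower semicontinuity gives $z\in S$. ■

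It remains to identify $(S_\eta)$. Suppose that $f$ has open domain and is $C^3$ there, with positive definite Hessian. It is *self-concordant with parameter $\eta$* if

$$\big|D^3f(x)[h,h,h]\big|\le2\eta^{-1/2}\|h\|_x^3\quad\text{for all }x\in\Omega\text{ and all }h. \tag{4.8}$$

For the interpretation of self-concordance as a curvature bound in an indefinite geometry, compare Hildebrand [6]. We use the following consequences of (4.8) with $\eta=1$ [10, §§2.1, 2.4 and Appendix 1]. First, $|D^3f(x)[h,h,v]|\le2\|h\|_x^2\|v\|_x$. Second, if $\|v\|_x<1$, then $x+v\in\Omega$ and $\nabla f(x)-\nabla^2f(x)v\in\Omega^*$.

PROPOSITION 4.3. *Let $f$ be closed proper convex with open domain, and let it be $C^3$ there with positive definite Hessian. Then (4.1) and (4.8) are equivalent.*

PROOF: Putting $y=x+th$ in (4.1) and comparing the terms of order $t^2$ gives (4.8).

Conversely, assume (4.8) with $\eta=1$. Let $\|v\|_x=s<1$, put $(z,z^*)=(x+v,\nabla f(x)-\nabla^2f(x)v)\in\mathcal O$, and define

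$$F(y)=\langle y-z,\nabla f(y)-z^*\rangle\qquad(y\in\Omega).$$

By (2.1), $F(y)\ge\gamma(y,z^*)-\gamma(z,z^*)$, so $F$ has compact level sets in $\Omega$. At a critical point $y$ we have $F(y)=-\|y-z\|_y^2$, and

$$\nabla^2F(y)=2\nabla^2f(y)+D^3f(y)[y-z]\succeq2\big(1-\|y-z\|_y\big)\nabla^2f(y).$$

Thus each critical point with $F>-1$ is a nondegenerate local minimizer. The point $x$ is one of these, with $F(x)=-s^2$.

Let $B$ be the basin of attraction of $x$ under the flow $y'=-\nabla F(y)$. It is open, and $F\ge-s^2$ on its closure in $\Omega$. A trajectory starting in that closure stays there, and it clusters at a critical point with $F\ge-s^2$. That point is a nondegenerate local minimizer, so the trajectory converges to it. Its basin is open and therefore meets $B$, so the point is $x$.

Hence $B$ is also closed in $\Omega$. So $B=\Omega$, and $F\ge-s^2$ everywhere. On expansion this says that

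$$\big\langle v,\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\big\rangle\le\langle\nabla f(y)-\nabla f(x),y-x\rangle.$$

Taking the supremum over $\|v\|_x<1$ gives (4.1). ■

## 5. Application: maximality of the approximate first-order conditions.

We now return to (1.1). A function is *partial quadratic* if it is the sum of a convex quadratic function and the indicator of a nonempty affine set [12, §12]. Equivalently, it has rank zero or its reduced form is a positive definite quadratic function.

THEOREM 5.1. *Let $f_1,\dots,f_n$ be closed proper convex functions on finite-dimensional Euclidean spaces. Let the linear maps $A_i$ and the vector $a$ in (1.1) be arbitrary, and let $\epsilon>0$.*

(i) *If every $f_i$ is partial quadratic, then $G_\epsilon=G_0^{\epsilon/2}$, and this multifunction is maximal $2\epsilon$-monotone.*

(ii) *If some $f_i$ is not partial quadratic, then $G_\epsilon$ is maximal $2\epsilon$-monotone if and only if that function has rank one, its reduced form satisfies the criterion of Theorem 3.3, and all the other $f_j$ have rank zero.*

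(iii) *$G_0^{\epsilon/2}$ is maximal $2\epsilon$-monotone if and only if the reduced form of each $f_i$ of positive rank satisfies $(S_{\epsilon/2})$. For a reduced form that has open domain and is $C^3$ there with positive definite Hessian, this is self-concordance with parameter $\epsilon/2$.*

PROOF: Put $g(x,p^*)=f(x)$ and $L(x,p^*)=(-A^*p^*,Ax-a)$, so that $G_\epsilon=\partial_\epsilon g+L$. The linear part of $L$ is skew. Hence the bijection $(\xi,\xi^*)\mapsto(\xi,\xi^*+L(\xi))$ preserves the products in (1.2), and it carries $\partial_\epsilon g$ to $G_\epsilon$ and $(\partial g)^\eta$ to $G_0^\eta$.

The reduced form of $g$ is the separable sum of the reduced forms of the $f_i$, and its rank is the sum of their ranks. If that form is quadratic, we may take it to be $\frac12\|x\|^2$. Both relaxations of its subdifferential are then $\{\|x-x^*\|^2\le2\epsilon\}$. Assertions (i) and (ii) now follow from Theorems 3.1 and 3.3.

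For (iii), note that a separable sum satisfies (4.1) exactly when each summand does. Necessity follows by varying one block at a time. For sufficiency, the left side of (4.1) is the Euclidean norm of the vector of left sides for the blocks, while the right side is the sum of their right sides. Now apply Theorem 4.2 and Proposition 4.3. ■

As an illustration, let each $f_i$ be a logarithmic barrier term $c_ix_i-\mu\log x_i$, with $\mu>0$. Then $G_\epsilon$ is not maximal for any $\epsilon>0$, whereas $G_0^{\epsilon/2}$ is maximal precisely when $\epsilon\le2\mu$.

## References

[1] H. H. Bauschke and J. M. Borwein, "Joint and separate convexity of the Bregman distance", in: D. Butnariu, Y. Censor, and S. Reich, eds., *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications* (Elsevier, Amsterdam, 2001) pp. 23-36.

[2] G. Bor, M. Levi, R. Perline, and S. Tabachnikov, "Tire tracks and integrable curve evolution", *International Mathematics Research Notices* (2020) 2698-2768.

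[3] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, "Enlargement of monotone operators with applications to variational inequalities", *Set-Valued Analysis* 5 (1997) 159-180.

[4] H. G. Eggleston, *Convexity* (Cambridge University Press, Cambridge, 1958).

[5] S. Fitzpatrick, "Representing monotone operators by convex functions", *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20 (1988) 59-65.

[6] R. Hildebrand, "Barriers on projective convex sets", *Discrete and Continuous Dynamical Systems*, Supplement (2011) 672-683.

[7] J.-E. Martínez-Legaz and M. Théra, "ε-subdifferentials in terms of subdifferentials", *Set-Valued Analysis* 4 (1996) 327-332.

[8] O. Martio, S. Rickman, and J. Väisälä, "Definitions for quasiregular mappings", *Ann. Acad. Sci. Fenn. Ser. A I* 448 (1969) 1-40.

[9] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien", *Bull. Soc. Math. France* 93 (1965) 273-299.

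[10] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[11] S. M. Robinson, "Bundle-based decomposition: Conditions for convergence", Working Paper WP-87-80, International Institute for Applied Systems Analysis (Laxenburg, Austria, 1987).

[12] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[13] J.-J. Strodiot, V. H. Nguyen, and N. Heukemes, "ε-optimal solutions in nondifferentiable convex programming and some related questions", *Mathematical Programming* 25 (1983) 307-328.

[14] B. F. Svaiter, "A family of enlargements of maximal monotone operators", *Set-Valued Analysis* 8 (2000) 311-328.

[15] L. Veselý, "Local uniform boundedness principle for families of ε-monotone operators", *Nonlinear Analysis* 24 (1995) 1299-1304.

[16] F. Wegner, "Floating bodies of equilibrium", *Studies in Applied Mathematics* 111 (2003) 167-183.
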